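\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\G{{\mathcal G}}
\def\K{{\mathcal K}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Poi}{Poi}

\begin{document}

\begin{center}
{\large\sc Necessary and sufficient conditions for mixing of nonstationary multivariate count processes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{center}{\bf Abstract}\end{center}
We study multivariate Poisson-INGARCH processes whose components are linked by a copula and whose covariates may carry an arbitrarily strong trend. Suppose that the underlying exponential waiting times have a nonsingular covariance matrix. Under mild side conditions, the count process is then strongly mixing if and only if a trend-adjusted spectral radius is less than one, in which case it is absolutely regular at a geometric rate. The criterion holds for every trend under the usual stationarity condition, and also for critical and explosive dynamics if the trend is steep enough. For every other copula, mixing can fail under arbitrarily weak feedback. The main tool is a sharp total variation estimate: the sensitivity of a copula-Poisson law to intensities of size $L$ has order $L^{-1/2}$, $L^{-1/4}$ or $1$, and we determine which case occurs for each copula. We apply the results to least squares estimation.

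\medskip
\noindent{\sl 2020 Mathematics Subject Classification:} Primary 60G10; secondary 60K05, 62M10.

\section{Introduction}\label{S1}

Poisson autoregressions, or INGARCH processes, are standard models for time series of counts; see \citet{FLO06} and \citet{FRT09}. In the multivariate version of \citet{FSTD20}, the components are made dependent by placing a copula on the waiting times of the underlying Poisson processes. With feedback matrices $A$ and $B$, a stationary solution exists if the spectral radius $\rho(A+B)$ is less than one; see \citet{DT19}. Absolute regularity of stationary univariate models goes back to \citet{Neu11}, and \citet{Tru21} showed how strong mixing passes from stationary covariates to the counts.

Less is known if the covariates carry an unbounded trend. \citet{DLN22} proved absolute regularity in the univariate case when $A+B<1$. \citet{DNT23} treated the multivariate case for conditionally independent components, under the stronger condition $\rho(\sqrt A+2\sqrt B)<1$ with entrywise square roots. They covered general copulas only for covariates with bounded means. Their Remark~3(ii) leaves the copula model with trend open and names the obstacle: no bound was available for the total variation distance between two copula-Poisson laws in terms of the square roots of the intensities. Both papers give sufficient conditions only.

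We solve this problem and obtain conditions that are also necessary. Let $\Sigma$ be the covariance matrix of the waiting times. We show that the square root bound holds if and only if $\Sigma$ is nonsingular, without any smoothness assumption on the copula. In that case, $\rho(A+B)<1$ implies geometric absolute regularity under any trend. If $\Sigma$ is singular, there is an increasing deterministic trend for which even strong mixing fails.

The condition $\rho(A+B)<1$ is not the true boundary, however. Mixing is governed by a number $\rho_*$ that compares the propagation of old fluctuations with the size of new ones. Under mild side conditions the process is mixing exactly when $\rho_*<1$, and for primitive dynamics $\rho_*$ is the exact geometric rate. For example, the univariate model with intensity $\lambda_{t+1}=2X_t+5^t$ is absolutely regular, whereas the model with $\lambda_{t+1}=2X_t+4^t$ is not strongly mixing.

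Section~\ref{S2} introduces the model and states the theorems. Section~\ref{S3} uses them to estimate the feedback matrix and $\Sigma$ from trending data. The proofs occupy Sections~\ref{S4} and~\ref{S5}.

\section{Main results}\label{S2}

For vectors, $|x|$ and $\sqrt x$ are taken componentwise, and $\preceq$ is the componentwise order of vectors or matrices. We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|x\|_1=\sum_i|x_i|$, $e_i$ for the unit vectors, $\one_J=\sum_{i\in J}e_i$ and $\one=(1,\ldots,1)^T$. The letters $K$ and $c$ denote positive constants that may change from line to line. They may depend on the model and on the order of a moment, but not on time indices or intensities.

\subsection{A copula model for multivariate count processes}

Let $C$ be a $d$-dimensional copula, let $U_1,U_2,\ldots$ be independent with distribution $C$, and put $W_{l,i}=-\ln U_{l,i}$. The vectors $W_l$ have standard exponential components. Define
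\[
\Sigma=\Cov(W_1),\qquad S_n=\sum_{l=1}^nW_l,\qquad N_i(u)=\max\{n\ge0\colon S_{n,i}\le u\}.
\]
Each $N_i$ is a Poisson process with unit rate. For $\lambda\in\R_+^d$, the \emph{copula-Poisson law} $P_\lambda$ is the law of $N(\lambda)=(N_1(\lambda_1),\ldots,N_d(\lambda_d))^T$.

Let the initial intensity $\lambda_0$ and the covariates $Z_t$ take values in $\R_+^d$, and let $N^{(0)},N^{(1)},\ldots$ be copies of $N$. We assume that $\lambda_0$, the process $(Z_t)_{t\in\N_0}$ and these copies are mutually independent. The linear model is
\begin{equation}\label{lin}
X_t=N^{(t)}(\lambda_t),\qquad \lambda_{t+1}=A\lambda_t+BX_t+Z_t,\qquad t\in\N_0,
\end{equation}
where $A$ and $B$ have non-negative entries. Our upper bounds hold more generally for
\begin{equation}\label{nonlin}
X_t=N^{(t)}(\lambda_t),\qquad \lambda_{t+1}=\Phi_t(\lambda_t,X_t)+Z_t,
\end{equation}
where $\Phi_t\colon\R_+^d\times\R_+^d\to\R_+^d$ satisfies $|\Phi_t(l,x)-\Phi_t(l',x')|\preceq A|l-l'|+B|x-x'|$. Throughout,
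\[
M=A+B,\qquad \eps_t=X_t-\lambda_t .
\]

\subsection{Total variation between copula-Poisson laws}

For $d=1$ it is known that
\begin{equation}\label{roos}
d_{TV}\big(\Poi(\lambda),\Poi(\lambda')\big)\le\sqrt{2/e}\;\big|\sqrt\lambda-\sqrt{\lambda'}\big|;
\end{equation}
see \citet[formula (5)]{Roo03}. To describe the general case, let
\[
\omega(L)=\sup\Big\{\frac{d_{TV}(P_\lambda,P_{\lambda'})}{\|\lambda-\lambda'\|_1}\colon\ \lambda,\lambda'\succeq L\one,\ \lambda\ne\lambda'\Big\}.
\]
We call two indices $i\ne j$ \emph{twins} if $W_{1,i}=W_{1,j}$ almost surely.

\begin{thm}\label{T1}
For every copula $C$, as $L\to\infty$,
\[
\omega(L)\asymp
\begin{cases}
L^{-1/2}&\text{if $\Sigma$ is nonsingular,}\\
L^{-1/4}&\text{if $\Sigma$ is singular and there are no twins,}\\
1&\text{if there are twins.}
\end{cases}
\]
If $\Sigma$ is nonsingular, then for all $\lambda,\lambda'\in\R_+^d$
\begin{equation}\label{sqrt}
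d_{TV}(P_\lambda,P_{\lambda'})\le K\big\|\sqrt{\one+\lambda}-\sqrt{\one+\lambda'}\big\|_1\le K\big\|\sqrt\lambda-\sqrt{\lambda'}\big\|_1 .
\end{equation}
In particular, a square root bound holds if and only if $\Sigma$ is nonsingular.
\end{thm}

\begin{rem}
The matrix $\Sigma$ is singular exactly when $W_1$ is concentrated on an affine hyperplane. It is therefore nonsingular for every copula with a non-zero absolutely continuous part. Two standard exponential variables can be affinely related only if they are equal, so for $d=2$ the comonotone copula is the sole exception. The middle case occurs for $W_1=T\,(V,1-V,V',1-V')^T$, where $T$ has a Gamma$(2,1)$ law, $V$ and $V'$ are uniform on $(0,1)$, and all three are independent.
\end{rem}

Central limit theorems for vectors of renewal counts are classical; see \citet{Hun74}. They do not give \eqref{sqrt}, which has no additive error term and covers intensities of completely different magnitudes.

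\subsection{Absolute regularity of the count process}

For random elements $U$ and $V$, let $\beta(U,V)=d_{TV}(P^{(U,V)},P^U\otimes P^V)$, and let $\alpha(U,V)$ be the supremum of $|P(F\cap F')-P(F)P(F')|$ over $F\in\sigma(U)$ and $F'\in\sigma(V)$. For a process $(Y_t)_{t\in\N_0}$ put
\[
\beta^Y(n)=\sup_{k\ge0}\beta\big((Y_t)_{t\le k},(Y_t)_{t\ge k+n}\big),
\]
and define $\alpha^Y(n)$ in the same way. The process is absolutely regular if $\beta^Y(n)\to0$, and strongly mixing if $\alpha^Y(n)\to0$. We have $\alpha\le\min\{\beta,1/4\}$. For real variables and $p>2$,
\begin{equation}\label{dav}
|\cov(U,V)|\le8\,\alpha(U,V)^{1-2/p}\,\|U\|_{L^p}\|V\|_{L^p};
\end{equation}
see \citet[Section~1.2.2]{Dou94}.

The following condition restricts the fluctuations of the covariates, but not their trend.
\begin{itemize}
\item[{\bf (A1)}] There are $p>0$ and non-random $z_t\in\R_+^d$ such that $E\|\lambda_0\|^p<\infty$ and $\sup_tE\|\sqrt{Z_t}-\sqrt{z_t}\|^{2p}<\infty$.
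\end{itemize}
The case $p=1/2$ is the assumption of \citet{DNT23}. Covariates with non-random, Poisson or binomial components satisfy it for all $p$, with $z_t=EZ_t$.

Fix $m_0\in\R_+^d$ and define the deterministic trend of the process by $m_{t+1}=\Phi_t(m_t,m_t)+z_t$. In the linear model this reads $m_{t+1}=Mm_t+z_t$. Let
\[
D_t=\Diag\big(\sqrt{\one+m_t}\big),\qquad \phi_n=\sup_{k\ge0}\big\|D_{k+n}^{-1}M^nD_k\big\| .
\]
The sequence $(\phi_n)$ is submultiplicative. If $\phi_1<\infty$, we define the \emph{trend-adjusted spectral radius} by
\[
\rho_*=\lim_{n\to\infty}\phi_n^{1/n}=\inf_{n\ge1}\phi_n^{1/n},
\]
and otherwise we set $\rho_*=\infty$.

In the linear model, $0\preceq H\preceq M^n$ implies $m_{k+n,i}\ge H_{ij}m_{k,j}$, and hence
\begin{equation}\label{entry}
\big(D_{k+n}^{-1}HD_k\big)_{ij}^2\le\frac{H_{ij}^2(1+m_{k,j})}{1+H_{ij}m_{k,j}}\le\max\{H_{ij}^2,H_{ij}\}.
\end{equation}
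So $\phi_1$ is finite, and Gelfand's formula shows that, whatever the trend,
\begin{equation}\label{univ}
\rho(A+B)<1\quad\Longrightarrow\quad\rho_*\le\sqrt{\rho(A+B)}<1 .
\end{equation}

We begin with sufficiency. The covariates may be serially dependent here.

\begin{thm}\label{T2}
Suppose that \eqref{nonlin} and (A1) hold, that $\Sigma$ is nonsingular, and that $\rho_*<1$. Then there are $K<\infty$ and $\kappa<1$ such that
\[
\beta^{(X,Z)}(n)\le\beta^Z(l)+K\kappa^{n-l}\qquad\text{for all }1\le l\le n .
\]
For independent covariates, $\beta^{(X,Z)}(n)=O(\kappa^n)$. If (A1) holds for all $p$, then any $\kappa>\rho_*$ can be chosen.
\end{thm}

For the converse we work in the linear model and assume the following.
\begin{itemize}
\item[{\bf (A2)}]
\begin{itemize}
\item[(i)] The $Z_t$ are independent, (A1) holds for all $p$ with $z_t=EZ_t$, and $\lambda_0=m_0$ is non-random.
\item[(ii)] $\min_i\lambda_{0,i}>0$ and $\inf_{t,i}z_{t,i}>0$.
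\item[(iii)] $\rho(A)<1$.
\end{itemize}
\end{itemize}
Then $m_t=EX_t$. Condition (ii) holds if the model has a positive intercept, and (iii) is the usual invertibility condition. Neither $B$ nor the growth of $(z_t)$ is restricted.

\begin{thm}\label{T3}
Suppose that \eqref{lin} and (A2) hold and that $\Sigma$ is nonsingular. The following are equivalent:
\begin{itemize}
\item[(a)] $\rho_*<1$;
\item[(b)] $((X_t,Z_t))_{t\in\N_0}$ is absolutely regular with geometrically decaying coefficients;
\item[(c)] $(X_t)_{t\in\N_0}$ is strongly mixing.
\end{itemize}
If moreover $A=0$, or if $A+B$ is primitive and $B\ne0$, then
\begin{equation}\label{rate}
\lim_{n\to\infty}\alpha^{(X,Z)}(n)^{1/n}=\lim_{n\to\infty}\beta^{(X,Z)}(n)^{1/n}=\min\{\rho_*,1\}.
\end{equation}
\end{thm}

\begin{rem}
(i) If $1+m_{t,i}\asymp\gamma_t$ for all $i$, then $\phi_n\asymp\|M^n\|\sup_k\sqrt{\gamma_k/\gamma_{k+n}}$. A common polynomial trend therefore gives $\rho_*=\rho(M)$. If $z_{t,i}\asymp\gamma^t$ with $\gamma>\max\{1,\rho(M)\}$, then $\rho_*=\rho(M)/\sqrt\gamma$, and the process is mixing if and only if
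\[
\rho(A+B)^2<\gamma .
\]
This explains the examples in Section~\ref{S1}.

(ii) Condition (A2)(ii) cannot be dropped. For $d=1$, $A=0$, $B=1$ and $Z_t=0$, the process dies out. It is thus absolutely regular although $\rho_*=1$.
\end{rem}

Finally, the assumption on $\Sigma$ cannot be relaxed for any copula.

\begin{thm}\label{T4}
Let $\Sigma$ be singular, and consider \eqref{lin} with $A=0$ and $B=bI_d$, where $b\in(0,1)$ is arbitrary. There are an initial value and non-random increasing covariates, with $Z_{t,i}/t^4\to1-b$ for all $i$, such that (A2) holds, $\rho_*=b$, and
\[
\alpha^X(n)=1/4\qquad\text{for all }n\in\N .
\]
\end{thm}

Theorems~\ref{T2} and~\ref{T4}, together with \eqref{univ}, answer the question of \citet{DNT23}: \emph{the condition $\rho(A+B)<1$ guarantees mixing for all independent covariates satisfying (A1) if and only if $\Sigma$ is nonsingular.} For singular $\Sigma$ we do not classify the particular trends under which mixing persists.

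\section{An application in statistics}\label{S3}

\citet{DNT23} proved asymptotic normality of a least squares estimator when $B$ is diagonal with entries below $1/4$. We consider a full matrix $B$ with $\rho(B)<1$ and an unknown copula with nonsingular $\Sigma$.

Suppose that \eqref{lin} and (A2) hold with $A=0$ and $d\ge2$. Let
\[
EZ_t=\gamma_tz,\qquad\Cov(Z_t)=\gamma_t\Xi,\qquad\gamma_t=(t+1)^a,\quad0<a<2 .
\]
This covers non-random covariates and covariates with independent Poisson components. Given $X_0,Z_0,\ldots,Z_{n-1},X_n$, let $\widehat B_n$ minimize $\sum_{t<n}\|X_{t+1}-Z_t-BX_t\|^2/\gamma_t$. With the corresponding residuals $\widehat\eps_{t+1}$, put $\widehat\Gamma_n=n^{-1}\sum_{t<n}\widehat\eps_{t+1}\widehat\eps_{t+1}^{\,T}/\gamma_t$.

The regressors align with $\mu=(I_d-B)^{-1}z$, so we separate this direction from the others as in \citet{SSW90}. Let the columns of $Q$ form an orthonormal basis of $\mu^\perp$, let $G_n=\sum_{t<n}\gamma_t$, and define
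\[
H_n=\big(\sqrt{G_n}\,\mu,\ \sqrt n\,Q\big),\qquad\Gamma_{ij}=\Sigma_{ij}\min\{\mu_i,\mu_j\},
\]
\[
\Lambda=\sum_{r\ge0}B^r(\Gamma+\Xi)(B^r)^T,\qquad
\Psi=\begin{pmatrix}1&0\\0&Q^T\Lambda Q\end{pmatrix}.
\]

\begin{prop}\label{P1}
Under these assumptions,
\[
\operatorname{vec}\big((\widehat B_n-B)H_n\big)\stackrel{d}{\longrightarrow}{\mathcal N}\big(0,\Psi^{-1}\otimes\Gamma\big)
\quad\text{and}\quad
\frac{\widehat\Gamma_{n,ij}}{\min\{\widehat\Gamma_{n,ii},\widehat\Gamma_{n,jj}\}}\stackrel{P}{\longrightarrow}\Sigma_{ij}.
\]
\end{prop}

The fast rate $n^{-(a+1)/2}$ of the diagonal model thus survives only in the direction of the trend. In all other directions the rate is $n^{-1/2}$. The second statement gives a consistent estimator of any copula parameter that is a continuous function of $\Sigma$, without evaluating the joint probability mass function.

\section{Proofs of the main results}\label{S4}

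\subsection{Proof of Theorem~\ref{T1}}

We regard the probability of a fixed count vector as a function of the intensity. For $k\in\N_0^d$ and $x\in\R^d$ let
\[
f_k(x)=P\big(S_{k_i,i}\le x_i<S_{k_i+1,i}\text{ for all }i\big).
\]
Then $f_k(x)=P_x(\{k\})$ for $x\in\R_+^d$, and $f_k(x)=0$ otherwise. In particular $\sum_kf_k\le1$. Let $\pi$ be the law of $W_1$, let $\pi_J$ be the law of $\sum_{i\in J}W_{1,i}e_i$, and put $\gap(k)=\min_{i\ne j}|k_i-k_j|$.

The idea is that components with different counts use different numbers of waiting times. This smooths $f_k$ even if $\pi$ is singular, and the amount of smoothing grows with $\gap(k)$. We need two lemmas.

\begin{lem}\label{L1}
(i) If $J\ne\emptyset$ and $k_i>k_j$ for all $i\in J$, $j\notin J$, then $f_{k+\one_J}=\pi_J*f_k$.

(ii) There is a probability density $\psi$ such that, for all $k\succeq2\cdot\one$, the function $f_k$ is Lipschitz and $\|\nabla f_k\|\le K\,\psi*f_k$ almost everywhere.
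\end{lem}

\begin{proof}
(i) Let $l=2+\max_{j\notin J}k_j$, with $l=1$ if $J=\{1,\ldots,d\}$. In the event defining $f_{k+\one_J}$, the conditions for $j\notin J$ involve only $W_1,\ldots,W_{l-1}$. For $i\in J$, both $S_{k_i+1,i}$ and $S_{k_i+2,i}$ contain the summand $W_{l,i}$. Condition on $W_l$ and renumber the other vectors.

(ii) By repeated use of (i), $f_k=\nu*f_r$ for a probability measure $\nu$ and some $r\in\{2,\ldots,d+1\}^d$. It suffices to treat these finitely many $r$. For $h>0$,
\[
|f_r(x+he_i)-f_r(x)|\le\sum_{n\in\{r_i,r_i+1\}}P\big(S_{n,i}\in(x_i,x_i+h],\ S_{r_j+1,j}>x_j\text{ for all }j\big).
\]
Choose $j$ with $x_j$ maximal. On each of these events, $W_{l,j}\ge x_j/(d+2)$ for some $l\le d+2$. Since $n\ge2$, the sum $S_{n,i}$ contains an exponential summand with an index other than $l$, and its density is at most $1$. The right-hand side is therefore at most $Kh\exp(-x_j^+/(d+2))$.

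As $f_r$ vanishes outside $\R_+^d$, it is Lipschitz with $\|\nabla f_r\|\le K\psi$, where $\psi(x)$ is proportional to $e^{-c\|x\|}$. Finally, $\psi*f_r(x)\ge\psi(x)\int e^{-c\|y\|}f_r(y)\,dy$. This integral is positive because $\int f_r=E\prod_iW_{r_i+1,i}>0$.
\end{proof}

\begin{lem}\label{L2}
If $d\ge2$ and there are no twins, then for $n\ge2$
\[
\sup_{x\in\R^d}\ \sum_{k\succeq n\one,\ \gap(k)\le1}f_k(x)\le Kn^{-1/2}.
\]
\end{lem}

\begin{proof}
By a union bound over pairs of indices we may assume that $d=2$. Then $\Sigma$ is nonsingular. By Lemma~\ref{L1}(i), the sum equals $\sum_r\sum_{l\ge n}Ef_r(x-S_l)$, where $r$ runs through $(0,0)$, $(1,0)$ and $(0,1)$. Since $f_r(y)\le Ke^{-c\|y\|}$, it is enough to show that $\sum_{l\ge n}P(S_l\in I)\le Kn^{-1/2}$ uniformly over unit squares $I$.

For fixed $\delta>0$, the concentration inequality of \citet{Ess68} bounds $P(S_l\in I)$ by $K\int_{\|\theta\|\le\delta}|Ee^{\mathrm i\theta^TW_1}|^l\,d\theta$. For small $\delta$ the integrand is at most $e^{-cl\|\theta\|^2}$, so $P(S_l\in I)\le K/l$.

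Let $u$ be the first coordinate of the centre of $I$, and split $S_l$ into two independent sums of lengths $\lfloor l/2\rfloor$ and $\lceil l/2\rceil$. If $|u-l|\ge1$ and $S_l\in I$, the first coordinate of one of these sums deviates from its mean by at least $|u-l|/4$. Apply Chebyshev's inequality to that sum and the concentration bound to the other. This gives $P(S_l\in I)\le K/(u-l)^2$. Hence
\[
\sum_{l\ge n}P(S_l\in I)\le\sum_{l\ge n}\frac K{n+(u-l)^2}\le Kn^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Evaluating the same process $N$ at $\lambda$ and $\lambda'$ shows that
\begin{equation}\label{triv}
d_{TV}(P_\lambda,P_{\lambda'})\le\|\lambda-\lambda'\|_1 .
\end{equation}
For all upper bounds it suffices to take $\lambda'=\lambda+he_i$ with $h>0$.

\smallskip
\emph{Step 1: Upper bounds for $\omega$.} In view of \eqref{roos} and \eqref{triv}, assume that $d\ge2$ and that there are no twins. Let $L$ be large, and put
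\[
n=\lfloor L/8\rfloor,\qquad G=\lfloor\sqrt n\rfloor,\qquad\K=\{k\colon k\succeq3n\one\}.
\]
We first bound $\sum_{k\in\K}\|\nabla f_k\|$ almost everywhere. By Lemmas~\ref{L1}(ii) and~\ref{L2}, the terms with $\gap(k)\le1$ contribute at most $Kn^{-1/2}$.

For any other $k\in\K$, let $s$ be its vector of ranks, which is a permutation of $(1,\ldots,d)$. Put
\[
g=\min\{G,\gap(k)-1\},\qquad k'=k-n\one-gs .
\]
Then $k'\succeq n\one$, the components of $k'$ are distinct with ranks $s$, and $\gap(k')=1$ if $g<G$. With $J_j=\{i\colon s_i\ge j\}$ we have $s=\sum_j\one_{J_j}$. Lemma~\ref{L1}(i) therefore gives
\[
f_k=\pi^{*n}*\eta_s^{*g}*f_{k'},\qquad\text{where }\eta_s=\pi_{J_1}*\cdots*\pi_{J_d}.
\]
The measure $\eta_s$ has a density bounded by $1$. To see this, relabel so that $s=(1,\ldots,d)$. Then $\eta_s$ is the law of $(S_{1,1},S_{2,2},\ldots,S_{d,d})$. The vectors $W_1,\ldots,W_{j-1}$ determine the first $j-1$ coordinates, and given these vectors the $j$th coordinate is a shifted standard exponential variable.

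Decompose $\eta_s^{*g}=q_g+\tau_g$ as in Lemma~\ref{A1}, and let $\delta_g$ be the maximum over $s$ of $\int\|\nabla(\pi^{*n}*q_g)\|$. By Lemma~\ref{L1}(ii),
\[
\|\nabla f_k\|\le\Big(\|\nabla(\pi^{*n}*q_g)\|+K\,\pi^{*n}*\tau_g*\psi\Big)*f_{k'} .
\]
The function in parentheses has integral at most $\delta_g+Ke^{-cg}$. For fixed $(s,g)$ the map $k\mapsto k'$ is injective. The sum of the corresponding $f_{k'}$ is at most $Kn^{-1/2}$ if $g<G$, by Lemma~\ref{L2}, and at most $1$ if $g=G$. Summing over $s$ and $g$, we obtain
\begin{equation}\label{key}
\sum_{k\in\K}\|\nabla f_k\|\le K\Big(n^{-1/2}+n^{-1/2}\sum_{g=1}^{G-1}\delta_g+\delta_G\Big)\qquad\text{a.e.}
\end{equation}
Lemma~\ref{A1} gives $\delta_g\le Kg^{-1/2}$, so the right-hand side is $O(L^{-1/4})$. If $\Sigma$ is nonsingular, it gives $\delta_g\le K(n^{-1/2}+g^{-3/2})$, and the right-hand side is $O(L^{-1/2})$.

Integrating along lines, we see that $\sum_{k\in\K}|f_k(x+he_i)-f_k(x)|$ is at most $h$ times the right-hand side of \eqref{key}. This holds first for almost all $x$, and then for all $x$ by continuity and Fatou's lemma.

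It remains to treat $k\notin\K$. Let $\lambda\succeq L\one$ and $F=\{\max_jS_{3n,j}>L\}$. Outside $F$, both $N(\lambda)$ and $N(\lambda+he_i)$ lie in $\K$. By Lemma~\ref{A2}(i) and Chebyshev's inequality,
\[
\sum_{k\notin\K}|f_k(\lambda+he_i)-f_k(\lambda)|\le2P\big(F,\ N_i(\lambda_i+h)\ne N_i(\lambda_i)\big)\le4hP(F)\le Kh/L .
\]
This proves the upper bounds for $\omega$.

\smallskip
\emph{Step 2: Proof of \eqref{sqrt}.} It suffices to show that
\begin{equation}\label{local}
d_{TV}(P_\lambda,P_{\lambda+he_i})\le Kh/\sqrt{1+\lambda_i}\qquad\text{for all }\lambda\in\R_+^d,
\end{equation}
since \eqref{sqrt} then follows by subdividing $[\lambda_i,\lambda_i+h]$. By \eqref{triv} we may assume that $\lambda_i$ is large.

One of the $d$ intervals $[8^{-r}\lambda_i,8^{1-r}\lambda_i)$, $1\le r\le d$, contains no component of $\lambda$. Call it $[a,8a)$, and put
\[
J=\{j\colon\lambda_j\ge8a\},\qquad n=\lceil2a\rceil,\qquad F=\{a\one\preceq S_n\preceq4a\one\}.
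\]
Then $i\in J$ and $P(F^c)\le K/a$. Condition on $W_1,\ldots,W_n$. On $F$, the counts $N_j(\lambda_j)$ with $j\notin J$ are determined. The vector $(N_j(\lambda_j)-n)_{j\in J}$ has the copula-Poisson law for the $J$-margin of $C$, with intensities $\lambda_j-S_{n,j}\ge4a$. The same holds at $\lambda+he_i$.

Principal submatrices of $\Sigma$ are nonsingular. By Step~1, the conditional total variation distance on $F$ is thus at most $Kha^{-1/2}$. By Lemma~\ref{A2}(i), the event $F^c$ contributes at most $2hP(F^c)\le Kh/a$. Since $a\ge8^{-d}\lambda_i$, we get \eqref{local}.

\smallskip
\emph{Step 3: Lower bounds.} Let $n=\lceil L\rceil$, $\lambda=n\one$ and $\lambda'=\lambda+he_j$. If $h$ is a large multiple of $\sqrt n$, Chebyshev's inequality for the $j$th component gives $d_{TV}(P_\lambda,P_{\lambda'})\ge1/2$ for large $n$. So $\omega(L)\ge cL^{-1/2}$ for every copula.

If $\Sigma v=0$ and $v_j\ne0$, then $v^T(S_n-n\one)=0$ almost surely. By Lemma~\ref{A2}(ii), both $v^TN(\lambda)$ and $v^TN(\lambda')$ have standard deviation at most $Kn^{1/4}$ as long as $h\le\sqrt n$. Their means differ by $|v_j|h$. Taking for $h$ a large multiple of $n^{1/4}$ gives $\omega(L)\ge cL^{-1/4}$.

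If $i$ and $j$ are twins, the set $\{k\colon k_i\ne k_j\}$ has probability $0$ under $P_\lambda$ and $1-e^{-h}$ under $P_{\lambda'}$. Letting $h\to0$ gives $\omega(L)=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{T2}}

We first bound the fluctuations around the trend. We use the elementary fact that $E|Y-u|^p\le K(1+u)^{p/2}$ for $Y\sim\Poi(u)$.

\begin{lem}\label{L3}
Suppose that \eqref{nonlin} and (A1) hold and that $\rho_*<1$. For any copula, $R_t=\|D_t^{-1}(\lambda_t-m_t)\|$ satisfies $\sup_tER_t^p<\infty$.
\end{lem}

\begin{proof}
Iterating $|\lambda_{t+1}-m_{t+1}|\preceq M|\lambda_t-m_t|+M|\eps_t|+|Z_t-z_t|$ gives
\[
R_t\le\phi_tR_0+\sum_{s<t}\Big(\phi_{t-s}\|D_s^{-1}\eps_s\|+\phi_{t-s-1}\|D_{s+1}^{-1}(Z_s-z_s)\|\Big).
\]
Let $\zeta_s=\|\sqrt{Z_s}-\sqrt{z_s}\|$. Since $m_{s+1}\succeq z_s$,
\begin{equation}\label{zeta}
\|D_{s+1}^{-1}(Z_s-z_s)\|\le2\zeta_s+\zeta_s^2,
\end{equation}
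and this has a bounded $p$th moment. Moreover $1+\lambda_{s,i}\le(1+R_s)(1+m_{s,i})$, so
\[
E\|D_s^{-1}\eps_s\|^p\le K\big(1+(ER_s^p)^{1/2}\big).
\]
The $\phi_n$ decay geometrically. Use Minkowski's inequality if $p\ge1$, and subadditivity of $x\mapsto x^p$ if $p<1$. It follows that $y_t=\max_{s\le t}ER_s^p$ is finite and satisfies $y_t\le K(1+\sqrt{y_t})$. Hence $(y_t)$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We couple in phases as in \citet{DLN22}, and handle dependent covariates by restarting the process as in \citet{Tru21}.

Fix $k$, and let $u=k+l$ and $T=k+n$. Start a second version $(X_t',\lambda_t')_{t\ge u}$ at $\lambda_u'=m_u$, with the same covariates. Let $\G_t$ be generated by $\lambda_0$, the whole covariate process, and the counts of both versions before time $t$. For $u\le t<T$, use the same $N^{(t)}$ in both versions. For $t\ge T$, draw $(X_t,X_t')$ given $\G_t$ from a maximal coupling of $P_{\lambda_t}$ and $P_{\lambda_t'}$.

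Given the covariate process, $(X_t)_{t\le k}$ and $(X_t')_{t\ge u}$ are independent. Their conditional laws depend only on $(Z_t)_{t\le k}$ and $(Z_t)_{t\ge u}$, respectively. The coefficient $\beta$ between $((X_t,Z_t))_{t\le k}$ and $((X_t',Z_t))_{t\ge u}$ is therefore at most $\beta^Z(l)$. Consequently,
\begin{equation}\label{couple}
\beta\big(((X_t,Z_t))_{t\le k},((X_t,Z_t))_{t\ge T}\big)\le\beta^Z(l)+2\sum_{r\ge0}p_r,
\end{equation}
where $p_r$ is the probability that $T+r$ is the first time $t\ge T$ with $X_t\ne X_t'$.

For $u\le t<T$ we have $E(|X_t-X_t'|\mid\G_t)=|\lambda_t-\lambda_t'|$. Hence
\[
E\big(|\lambda_T-\lambda_T'|\,\big|\,\G_u\big)\preceq M^{T-u}|\lambda_u-m_u| .
\]
Thus $V_r=\one^TD_{T+r}^{-1}M^r|\lambda_T-\lambda_T'|$ satisfies $E(V_r\mid\G_u)\le K\phi_{n-l+r}R_u$. With $q=\min\{1,p\}$, Jensen's inequality and Lemma~\ref{L3} give $EV_r^q\le K\phi_{n-l+r}^q$.

If the counts agree at times $T,\ldots,T+r-1$, then $|\lambda_{T+r}-\lambda_{T+r}'|\preceq M^r|\lambda_T-\lambda_T'|$. By \eqref{sqrt},
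\[
d_{TV}(P_\lambda,P_{\lambda'})\le K\sum_i|\lambda_i-\lambda_i'|/\sqrt{1+\lambda_i}.
\]
We also have $\sqrt{1+m_{t,i}}\le\sqrt{1+\lambda_{t,i}}+R_t\le(1+R_t)\sqrt{1+\lambda_{t,i}}$. Define $\theta\in(0,1)$ by $1/\theta=1/p+1/q$. H\"older's inequality yields
\[
p_r\le KE\min\{1,(1+R_{T+r})V_r\}\le KE\big[(1+R_{T+r})^\theta V_r^\theta\big]\le K\phi_{n-l+r}^\theta .
\]
Inserting this into \eqref{couple} proves the assertion for any $\kappa\in(\rho_*^\theta,1)$. Finally, $\theta\to1$ as $p\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{T3}}

Theorem~\ref{T2} shows that (a) implies (b), and (b) clearly implies (c). It remains to prove that (c) implies (a), and to prove \eqref{rate}.

Fix $t$ and $i$; no constant below depends on them. For $0\le s\le t$ let $v_s^T=e_i^TM^{t-s}$. Let $w_s^T=v_{s+1}^TB$ for $s<t$, and $w_t=e_i$. Put
\[
a_s=\|D_sv_s\|,\qquad b_s=\|D_sw_s\|,\qquad V=\sum_{s=0}^ta_s^2 .
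\]
Then $b_s\le a_s\le\phi_{t-s}\sqrt{1+m_{t,i}}$. For $k\le t$, the recursion \eqref{lin} gives
\begin{equation}\label{mart}
L_k:=v_k^T(\lambda_k-m_k)=\sum_{s<k}\big(w_s^T\eps_s+v_{s+1}^T(Z_s-z_s)\big),
\end{equation}
and $X_{t,i}-m_{t,i}=L_t+w_t^T\eps_t$. The variables $\eps_0,Z_0-z_0,\eps_1,Z_1-z_1,\ldots$ are martingale differences. By (A2)(ii) we have $m_{s,j}\asymp1+m_{s,j}$, so Lemma~\ref{A3} yields
\begin{equation}\label{lowvar}
E(w_s^T\eps_s)^2\ge c\,b_s^2 .
\end{equation}

\smallskip
\emph{Step 1: Moments.} We show, without any stability assumption, that for all $p\ge2$
\begin{equation}\label{mom}
\sup_sE\|D_s^{-1}\eps_s\|^p<\infty\qquad\text{and}\qquad\max_{k\le t}\|L_k\|_{L^p}^2\le KV .
\end{equation}
Suppose that $\|\lambda_{s,j}\|_{L^{p/2}}\le Km_{s,j}$ for all $s$ and $j$, which is true for $p=2$. The first bound in \eqref{mom} then follows from the Poisson moment bound. The second follows from \eqref{mart}, \eqref{zeta} and the inequalities of Burkholder and Minkowski.

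Next, $v_s^Tm_s\le m_{t,i}$, and $m_{t,i}=v_0^Tm_0+\sum_{s=1}^tv_s^Tz_{s-1}\ge c\sum_sv_s^T\one$. Therefore
\[
V\le K\sum_s(v_s^T\one)(v_s^Tm_s)\le Km_{t,i}^2 .
\]
Since $L_t=\lambda_{t,i}-m_{t,i}$, we get $\|\lambda_{t,i}\|_{L^p}\le Km_{t,i}$ for all $t$ and $i$. Doubling $p$ repeatedly proves \eqref{mom}.

\smallskip
\emph{Step 2: Comparison of $a_s$ and $b_s$.} The identity $M^n=A^n+\sum_{r<n}M^{n-1-r}BA^r$ gives $v_s^T=\sum_{r=0}^{t-s}w_{s+r}^TA^r$. By \eqref{entry} and $\rho(A)<1$, there is $\vartheta<1$ such that $\|D_{s+r}^{-1}A^rD_s\|\le K\vartheta^r$. Using Young's convolution inequality for the second bound, we obtain
\begin{equation}\label{ab}
a_s\le K\sum_{r=0}^{t-s}\vartheta^rb_{s+r}\qquad\text{and}\qquad V\le K\sum_{s=0}^tb_s^2 .
\end{equation}

\smallskip
\emph{Step 3: (c) implies (a).} The variable $v_k^T(X_k-m_k)=L_k+v_k^T\eps_k$ is a function of $X_k$. By \eqref{mart}--\eqref{mom},
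\[
\cov(X_{t,i},v_k^TX_k)=\var(L_k)+E\big[(w_k^T\eps_k)(v_k^T\eps_k)\big]\ge c\sum_{s<k}b_s^2-Ka_k^2 .
\]
By \eqref{dav} and \eqref{mom}, the left-hand side is at most $K\alpha^X(t-k)^{1/2}V$. If $t\ge2n$, we can choose $k\in(t-2n,t-n]$ with $a_k^2\le V/n$. In view of \eqref{ab},
\begin{equation}\label{tail}
\sum_{s\le t-2n}b_s^2\le\epsilon_n\sum_{s\le t}b_s^2,\qquad\text{where }\epsilon_n=K\big(\alpha^X(n)^{1/2}+1/n\big).
\end{equation}
For $t<2n$ this is trivial.

Under (c), $\epsilon_n\to0$. Choose $n_0$ with $\epsilon_{n_0}\le1/2$. Then
\[
\sum_{s\le t}b_s^2\le2\sum_{s>t-2n_0}b_s^2\le2(1+m_{t,i})\sum_{r<2n_0}\phi_r^2\le K(1+m_{t,i}).
\]
Let $\bar b_n$ be the supremum of $b_{t-n}/\sqrt{1+m_{t,i}}$ over all $t\ge n$ and all $i$. The last display and \eqref{tail} show that $(\bar b_n)$ is bounded and tends to zero. The $i$th row of $D_t^{-1}M^nD_{t-n}$ has norm $a_{t-n}/\sqrt{1+m_{t,i}}$. Hence \eqref{ab} gives
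\[
\phi_n\le K\sum_{r=0}^n\vartheta^r\,\bar b_{n-r}\longrightarrow0 .
\]
Thus $\rho_*=\inf_n\phi_n^{1/n}<1$.

\smallskip
\emph{Step 4: The exact rate.} If $\rho_*\ge1$, the non-increasing sequence $\alpha^X(n)$ has a positive limit, and \eqref{rate} follows.

Let $\rho_*<1$, so that $V\le K(1+m_{t,i})$. The variable $\eps_k$ is a function of $((X_s,Z_s))_{s\le k}$. By \eqref{lowvar}, \eqref{dav} and \eqref{mom},
\[
c\,b_k^2\le\cov(X_{t,i},w_k^T\eps_k)\le K\alpha^{(X,Z)}(t-k)^{1-2/p}\sqrt{1+m_{t,i}}\;b_k .
\]
Hence $\bar b_n\le K\alpha^{(X,Z)}(n)^{1-2/p}$ for every $p>2$.

If $A=0$, then $a_s=b_s$, and so $\rho_*^n\le\phi_n\le K\bar b_n$. If all entries of $M^h$ are positive and $B\ne0$, then all entries of $M^hBM^h$ are positive. It follows that $M^{n+h}\preceq KM^{n-1}BM^h$ for $n>h$, and so $\rho_*^{n+h}\le\phi_{n+h}\le K\bar b_n\phi_h$. In both cases, letting $p\to\infty$ gives $\liminf_n\alpha^{(X,Z)}(n)^{1/n}\ge\rho_*$. Theorem~\ref{T2} supplies the matching upper bound. \qed

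\subsection{Proof of Theorem~\ref{T4}}

Choose $v$ and $j$ with $\Sigma v=0$ and $v_j\ne0$. The noise in direction $v$ is unusually small when all components have the same mean. We disturb this equality at rare times, which creates fluctuations that later noise cannot hide.

Let ${\mathcal T}=\{2^r\colon r\ge r_0\}$ and $n_t=(t+1)^4$. Put $h_t=\lfloor t^{5/2}\rfloor$ for $t\in{\mathcal T}$, and $h_t=0$ otherwise. Define
\[
m_t=n_t\one+h_te_j,\qquad\lambda_0=m_0,\qquad Z_t=m_{t+1}-bm_t .
\]
The sequence $n_{t+1}-bn_t$ is positive and has increments of order $t^3$. For large $r_0$, the $Z_t$ are therefore positive and increasing, and (A2) holds. Since $m_{t,i}\asymp(t+1)^4$, we have $\rho_*=b$.

Lemma~\ref{L3} gives $E|\lambda_{t,i}-m_{t,i}|\le K(t+1)^2$. Let $S^{(t)}$ be the random walk underlying $N^{(t)}$. Applying Lemma~\ref{A2}(ii) conditionally on $\lambda_t$, we obtain
\[
\big\|\eps_{t,i}+S^{(t)}_{m_{t,i},i}-m_{t,i}\big\|_{L^2}\le K(t+1).
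\]
Since $v^T(S^{(t)}_{n_t}-n_t\one)=0$, it follows that
\[
\big\|v^T\eps_t+v_j\big(S^{(t)}_{n_t+h_t,j}-S^{(t)}_{n_t,j}-h_t\big)\big\|_{L^2}\le K(t+1).
\]
Thus $\|v^T\eps_t\|_{L^2}$ is $O(t)$ outside ${\mathcal T}$ and $O(t^{5/4})$ on ${\mathcal T}$. Along ${\mathcal T}$, the variables $v^T\eps_k/k^{5/4}$ converge in law to ${\mathcal N}(0,v_j^2)$.

The process $Y_t=v^T(X_t-m_t)$ satisfies $Y_t=bY_{t-1}+v^T\eps_t$. Fix $n$ and let $k\to\infty$ in ${\mathcal T}$. Then
\[
\|Y_{k-1}\|_{L^2}=O\big(k+b^{k/2}k^{5/4}\big),\qquad\|Y_{k+n}-b^nY_k\|_{L^2}=O(k).
\]
Hence $(Y_k,Y_{k+n})/k^{5/4}$ converges in law to $(Y,b^nY)$ with $Y\sim{\mathcal N}(0,v_j^2)$. Therefore
\[
P(Y_k>0,\,Y_{k+n}>0)-P(Y_k>0)P(Y_{k+n}>0)\longrightarrow1/4,
\]
which shows that $\alpha^X(n)=1/4$. \qed

\subsection{Proof of Proposition~\ref{P1}}

We have $m_{t+1}-\gamma_{t+1}\mu=B(m_t-\gamma_t\mu)-(\gamma_{t+1}-\gamma_t)\mu$. Hence $m_t-\gamma_t\mu=O(t^{a-1})=o(\sqrt{\gamma_t})$. Put
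\[
\xi_t=(X_t-\gamma_t\mu)/\sqrt{\gamma_t},\qquad u_t=\eps_{t+1}/\sqrt{\gamma_t}.
\]
By \eqref{univ} and Lemma~\ref{L3}, these vectors have bounded moments of all orders. Moreover $E\xi_t\to0$.

Let $n_i=\lfloor\gamma_t\mu_i\rfloor$ and ${\mathcal F}_t=\sigma(X_s,Z_s\colon s\le t)$. By Lemma~\ref{A2}(ii), $u_t$ differs by $o(1)$ in $L^2$ from the vector with components $(n_i-S^{(t+1)}_{n_i,i})/\sqrt{\gamma_t}$. This vector is independent of ${\mathcal F}_t$, and its covariance matrix tends to $\Gamma$. So $E(u_tu_t^T\mid{\mathcal F}_t)\to\Gamma$ in $L^1$, and by the moment bounds also in $L^2$.

With $\Pi_y$ the projection onto the coordinates $\{i\colon\mu_i>y\}$, we have $\Gamma=\int_0^\infty\Pi_y\Sigma\Pi_y\,dy$. Thus $\Gamma$, $\Lambda$ and $\Psi$ are positive definite. The recursion
\[
\Cov(X_{t+1})=B\Cov(X_t)B^T+\Cov(Z_t)+\Cov(\eps_{t+1})
\]
shows that $\Cov(\xi_t)\to\Lambda$. Theorem~\ref{T2} and \eqref{dav} now give
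\[
\frac1n\sum_{t<n}\xi_t\xi_t^T\stackrel P\longrightarrow\Lambda,\qquad\frac1{\sqrt{nG_n}}\sum_{t<n}\sqrt{\gamma_t}\,\xi_t\stackrel P\longrightarrow0 .
\]

Let $x_{n,t}=H_n^{-1}X_t/\sqrt{\gamma_t}=\sqrt{\gamma_t/G_n}\,e_1+H_n^{-1}\xi_t$. Since $\sqrt nH_n^{-1}\to(0,Q)^T$, we get $\sum_tx_{n,t}x_{n,t}^T\to\Psi$ in probability. Also, $x_{n,t}$ is $O(n^{-1/2})$ in every $L^p$, uniformly in $t<n$. The martingale differences $x_{n,t}\otimes u_t$ therefore satisfy Lyapunov's condition, and the sum of their conditional covariance matrices tends to $\Psi\otimes\Gamma$. The martingale central limit theorem and
\[
(\widehat B_n-B)H_n=\Big(\sum_tu_tx_{n,t}^T\Big)\Big(\sum_tx_{n,t}x_{n,t}^T\Big)^{-1}
\]
prove the first assertion. The second follows from $\widehat\Gamma_n=n^{-1}\sum_tu_tu_t^T+O_P(1/n)\to\Gamma$ and $\Gamma_{ii}=\mu_i$. \qed

\section{A few auxiliary results}\label{S5}

The first lemma combines a standard splitting of absolutely continuous laws, see for instance \citet{BC16}, with an approximate integration by parts in the spirit of \citet{Ste86}.

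\begin{lem}\label{A1}
Let $\eta$ be a probability measure on $\R^d$ with a bounded density. For each $g\in\N$ we can write $\eta^{*g}=q_g+\tau_g$, where $\tau_g$ is a non-negative measure of mass at most $Ke^{-cg}$, and $q_g$ is a subprobability density such that, for all $n\in\N$,
\[
\int\|\nabla(\pi^{*n}*q_g)\|\le Kg^{-1/2}.
\]
If $\Sigma$ is nonsingular, this integral is also at most $K(n^{-1/2}+g^{-3/2})$.
\end{lem}

\begin{proof}
The density of $\eta^{*2}$ is continuous. Hence $\eta^{*2}=\epsilon\chi+(1-\epsilon)\eta'$, where $\epsilon\in(0,1)$, $\chi$ is uniform on a cube, and $\eta'$ is a probability measure. Let $r=\lfloor\epsilon g/12\rfloor$. If $r<2$, take $q_g=0$. Otherwise, expand the $\lfloor g/2\rfloor$ factors $\eta^{*2}$ of $\eta^{*g}$, and collect in $q_g$ the terms with at least $3r$ factors $\chi$. By Hoeffding's inequality, the remaining terms have mass at most $Ke^{-cg}$.

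The density $\chi^{*r}$ is a product of symmetric unimodal densities with maximum $O(r^{-1/2})$. So $\int|\partial_i\chi^{*r}|=O(r^{-1/2})$. Since $q_g$ contains three convolution factors $\chi^{*r}$, its partial derivatives of order $j\le3$ have $L^1$ norm at most $Kg^{-j/2}$. This proves the first bound.

For the second, let $\varphi$ be measurable with $|\varphi|\le1$, and put $F(y)=\int\varphi(x)q_g(x-y)\,dx$. Then
\[
\int\varphi\,\nabla(\pi^{*n}*q_g)=-E\nabla F(S_n),
\]
and the derivatives of $F$ of order $j\le3$ are continuous and bounded by $Kg^{-j/2}$.

Let $(W_l')$ be an independent copy of $(W_l)$, let $\sigma_l$ be independent fair signs, and put $\Delta_l=(W_l-W_l')/2$. Then $E\Delta_l\Delta_l^T=\Sigma/2$, and
\[
S=\sum_{l=1}^n\big((W_l+W_l')/2+\sigma_l\Delta_l\big)
\]
has the law of $S_n$. Condition on everything except $\sigma_l$, and write $S=y+\sigma_l\Delta_l$. The conditional means of $\sigma_lF(S)$ and $\Delta_l^T\nabla F(S)$ are
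\[
\tfrac12\big(F(y+\Delta_l)-F(y-\Delta_l)\big)\quad\text{and}\quad\tfrac12\Delta_l^T\big(\nabla F(y+\Delta_l)+\nabla F(y-\Delta_l)\big).
\]
By the trapezoidal rule they differ by at most $K\|\Delta_l\|^3g^{-3/2}$. Multiplying by $\Delta_l$, taking expectations and summing over $l$ gives
\[
\frac n2\,\Sigma\,E\nabla F(S)=E\Big[F(S)\sum_l\sigma_l\Delta_l\Big]-E\Big[\sum_l\big(\Delta_l\Delta_l^T-\tfrac12\Sigma\big)\nabla F(S)\Big]+O(ng^{-3/2}).
\]
Both expectations on the right are $O(\sqrt n)$ by the Cauchy--Schwarz inequality. Multiply by $2\Sigma^{-1}/n$ and take the supremum over $\varphi$ in each coordinate.
\end{proof}

Part (ii) of the next lemma is an $L^2$ form of the Bahadur--Kiefer representation of a renewal process; compare \citet{Hor84}.

\begin{lem}\label{A2}
Let $u,h\ge0$ and $n\in\N_0$.
\begin{itemize}
\item[(i)] For $F\in\sigma(W_1,\ldots,W_n)$,
\[
P\big(F,\ N_i(u+h)\ne N_i(u)\big)\le h\big(P(F)+P(S_{n,i}>u)\big).
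\]
\item[(ii)] $E\big(N_i(u)-u+S_{n,i}-n\big)^2\le\sqrt n+|u-n|$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Given $W_1,\ldots,W_n$, the expected number of $l>n$ with $S_{l,i}\in(u,u+h]$ is at most $h$. The expected number of such $l\le n$ is $\int_u^{u+h}P(N_i(y)<n)\,dy\le hP(S_{n,i}>u)$.

(ii) The martingale $N_i(y)-y$ has predictable variation $y$, and it takes the value $n-S_{n,i}$ at the integrable stopping time $S_{n,i}$. By optional stopping, the left-hand side equals $E|S_{n,i}-u|$.
\end{proof}

\begin{lem}\label{A3}
If $\Sigma$ is nonsingular, then $\var(w^TN(\lambda))\ge c\sum_jw_j^2\lambda_j$ for all $w,\lambda\in\R_+^d$.
\end{lem}

\begin{proof}
Denote the variance by $\sigma^2$. By \eqref{sqrt}, there is $\delta>0$ such that $d_{TV}(P_\lambda,P_{\lambda+he_j})\le1/4$ for $h=\delta\sqrt{\lambda_j}$. Put $L_0=(16/\delta)^2$.

Suppose first that $\lambda_j\ge L_0$ and $w_j>0$. Let
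\[
Y=w^T(N(\lambda)-\lambda),\qquad Y'=w^T(N(\lambda+he_j)-\lambda),\qquad y=w_jh/4 .
\]
Since $(Y'-Y)/w_j\sim\Poi(h)$ and $h\ge16$, we have $P(Y'-Y\ge2y)\ge3/4$. Therefore
\[
1/4\ge P(Y'\ge y)-P(Y\ge y)\ge3/4-P(|Y|\ge y)\ge3/4-\sigma^2/y^2 .
\]
This gives $w_j^2\lambda_j\le K\sigma^2$.

By the triangle inequality, $Y_0=\sum_{j\colon\lambda_j<L_0}w_jN_j(\lambda_j)$ now satisfies $\var(Y_0)\le K\sigma^2$. If $w_j^2\lambda_j=0$ for all indices in this sum, we are done. Otherwise, rescale $w$ so that the largest of these numbers equals $1$, and let it be attained at $j$. Then $EY_0\le d\sqrt{L_0}$ and $Y_0\ge N_j(\lambda_j)/\sqrt{\lambda_j}$, so
\[
\var(Y_0)\ge E\Big[\Big(\big(N_j(\lambda_j)/\sqrt{\lambda_j}-d\sqrt{L_0}\big)^+\Big)^2\Big].
\]
The right-hand side is a positive continuous function of $\lambda_j\in(0,L_0]$. The event $N_j(\lambda_j)=1$ shows that its lower limit at $0$ is at least $1$. It is therefore bounded away from zero, and the lemma follows.
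\end{proof}

\end{document}
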